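# Counting the states and attractors of the minority game with equal fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game with real histories and memory $m$ when every list of $S\ge2$ strategies is held by the same number of agents. For the steplike payoff and zero initial utilities, the game is known to be a finite Markov chain. We prove that its number of states is $\exp\big(2^m\ln\lambda+O(2^m/m)\big)$, where $\ln\lambda$ is the residual entropy of ice on de Bruijn graphs and $1.509<\lambda<1.582$. We also find its stationary law for every $m$. For the linear payoff, with at least two agents per list and initial utilities that are linear in the strategy (zero, for example), we prove that the game almost surely locks into an Euler circuit of length $2^{m+1}$. There are at least $(2^m)!\,2^{2^m-m-1}$ attractors, which corrects the count $2^{2^m-m}$ for every $m\ge2$.

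*Keywords:* minority game, Markov process, de Bruijn graph, ice model, attractor

## 1. Introduction

In the minority game of Challet and Zhang [1], agents repeatedly choose one of two actions and win when they are in the minority. When agents are numerous and memory is short, they move in herds. Savit, Manuca and Riolo [2] observed that the outcome following a given history then tends to alternate. The crowd-anticrowd theory [3] estimates the resulting fluctuations.

Jefferies, Hart and Johnson [4] averaged over ties and argued that Euler circuits of the de Bruijn graph attract the dynamics. For the linear payoff and random populations they reported only imperfect alternation. Liaw and Liu [5] also analysed the quasi-periodic demand. Acosta, Caridi, Guala and Marenco [6] proved strict alternation for the steplike payoff when every pair of strategies is present once. They later studied periodicity under a deterministic tie rule [7].

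Wawrzyniak and Wiślicki [8,9] grouped agents with the same strategies into *fractions* and took equal fractions as a reference system. For the steplike payoff they showed that utilities are bounded by $2^m$, so the game is a finite Markov chain. They solved this chain for $m=1$, where it has twelve states, and left open how the number of states depends on $m$. For the linear payoff they argued that there are $2^{2^m-m}$ attractors, two for each Euler circuit.

Here we treat the reference system for every $m$. Theorem 1 replaces finiteness by the exponential growth rate of the number of states, and it gives all stationary probabilities. Theorem 2 proves convergence to Euler circuits for the linear payoff, with random ties retained and at least two agents per fraction. It also shows that the attractor count of [9] is too small for $m\ge2$.

Several tools come from other fields. We use the last-exit description of Euler trails [10] and the periodicity argument for rotor walks [11]. Stationary laws expressed through spanning trees are known for walks with local memory [12]. Our counting uses the closed-trail formula for Eulerian orientations [13, Theorem 5.1]. Residual entropy is known to converge along locally convergent graph sequences [14], and de Bruijn graphs converge locally to a lamplighter graph [15]. We give a direct argument because we need a rate and numerical bounds. The monotone quantity in Section 4.3 is in the spirit of the energy of Goles and Olivos [16].

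## 2. The formal definition of the game

Let $m\ge1$ and $P=2^m$, and let $V=\{-1,1\}^m$ be the set of histories. A strategy is a vector $\beta\in\{-1,1\}^V$. Agent $i$ holds an ordered list $\Delta_i$ of $S\ge2$ strategies, and a fraction consists of all agents with a given list. In the *reference system* each of the $2^{PS}$ fractions has $F\ge1$ members, so there are $N=F2^{PS}$ agents. We work in this system unless stated otherwise.

At time $t$ each agent activates a strategy of highest utility in its list. Ties are broken uniformly and independently. The demand $A(t)$ is the sum of the actions that the active strategies prescribe after the current history $\mu(t)$. The minority action is $a^*(t)=-\operatorname{sgn}A(t)$. When $A(t)=0$, a fair coin decides $\operatorname{sgn}A(t)=\pm1$. The next history is obtained by appending $a^*(t)$ and deleting the oldest letter.

The utility of $\beta$ changes by $-\beta_{\mu(t)}\,g(A(t))$, where $g(A)=\operatorname{sgn}A$ (steplike payoff) or $g(A)=A$ (linear payoff). We assume that the initial utilities are $\langle\beta,x(0)\rangle$ for some $x(0)\in\mathbb R^V$. Then
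$$U_\beta(t)=\langle\beta,x(t)\rangle,\qquad x(t+1)=x(t)-g(A(t))\,e_{\mu(t)},\tag{1}$$
where $e_v$ is a coordinate vector. The vector $x$ and the utilities determine each other. We call $s=(\mu,x)$ the state.

The de Bruijn graph $B_m$ has vertex set $V$. Its edge $(v,a)$ leads from $v$ to the history that follows $v$ when the minority action is $a$. It has $2P$ edges and $2^{P-m-1}$ Euler circuits, counted up to cyclic shift [10].

## 3. Macroscopic observables

### 3.1. The steplike payoff

Let $M_m$ be the number of states that can be reached with positive probability from the $P$ initial states $(\mu_0,0)$. Let $Q$ be the transition matrix on these states.

A set of edges of $B_m$ is *balanced at* $v$ if equally many of its edges enter and leave $v$. It is *balanced* if this holds at every vertex. Let $I_m$ be the number of balanced sets. Reversing the edges outside such a set gives an orientation with two incoming and two outgoing edges at every vertex. Thus $I_m$ counts the ice configurations on $B_m$.

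For $s=(\mu,x)$ with $x\in\{-1,0,1\}^V$, let $w(s)$ be the number of $\rho\in\{-1,1\}^V$ such that

- $\rho_v=x_v$ whenever $x_v\ne0$;
- following the edges $(v,\rho_v)$ leads from every vertex to $\mu$.

**Theorem 1.** *Consider the reference system with the steplike payoff and $x(0)=0$. The constants below are absolute.*

*(a) Every reachable state is recurrent. Each communicating class has period exactly $2P$, and its stationary law is*
$$\pi(s)=\frac{w(s)}{P\,2^{P+1}}.$$
*Moreover, $Q^{L+2P}=Q^L$ for all $L\ge(3m+2)P$.*

*(b) $\tfrac12P\,I_m\le M_m\le e^{Cm^2}I_m$.*

*(c) The limit $\lambda=\lim_m I_m^{1/P}$ exists, and*
$$\ln M_m=2^m\ln\lambda+O(2^m/m),\qquad \frac{\sqrt{82}}6\le\lambda\le\frac{\sqrt{10}}2 .$$

For comparison, strict alternation alone gives only $M_m\le P\,3^P$.

### 3.2. The linear payoff

Following [9], we describe an attractor by the cycle of pairs (history, ranking of all strategies) that a periodic regime traces. Let $K_m$ be the number of attractors, over all $\mu(0)$ and $x(0)$. The variance $\sigma^2$ is the time average of $A(t)^2$.

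**Theorem 2.** *Consider the reference system with the linear payoff, $F\ge2$, and any $x(0)\in\mathbb R^V$.*

*(a) Almost surely, after a finite time, no two distinct strategies have equal utility and the game is deterministic with least period $2P$. The histories then follow an Euler circuit of $B_m$. The two demands that follow each history have equal magnitudes and opposite signs.*

*(b) The number of attractors satisfies*
$$P!\,2^{P-m-1}\le K_m\le3^{P^2}.$$
*For $S=2$, at least $P!\,2^{P-m-1}$ attractors are reached with positive probability from $x(0)=0$.*

*(c) For $S=2$, every attractor satisfies*
$$\frac{N^2}{4P}\le\sigma^2\le\frac{N^2}{3P}\big(1-4^{-P}\big),$$
*and the upper bound is attained.*

For $m=1,2,3$ the lower bound in (b) equals $2$, $48$ and $645120$. The numbers given in [9] are $2$, $4$ and $32$.

## 4. The mesoscopic perspective

### 4.1. Definitions and stability

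Define the convex function
$$\Phi(x)=\sum_{i=1}^N\max_{\beta\in\Delta_i}\langle\beta,x\rangle .$$
Permuting coordinates or changing their signs only permutes the fractions, so these operations preserve $\Phi$. We write $R_v$ for the sign change of coordinate $v$.

At a state $(\mu,x)$, let $G\in\mathbb R^V$ be the sum of the active strategies. Then $A=G_\mu$, and
$$\Phi(y)\ge\langle G,y\rangle\quad\text{for all }y.\tag{2}$$
Equality holds exactly when every active strategy is also a best strategy of its owner at $y$. In particular, it holds at $y=x$.

Let $f(u)$ be the value of $\Phi$ when $x_\mu$ is replaced by $u$. The function $f$ is even and convex. By (2), $A$ lies between its one-sided slopes at $x_\mu$.

The next lemma is the strict alternation property, proved for pairs of strategies and the steplike payoff in [6].

**Lemma 3.** *If $x_\mu\neq0$, then $Ax_\mu>0$ however ties are broken. If $x_\mu=0$, then $a^*$ is a fair sign.*

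*Proof.* The fraction with list $(\beta,R_\mu\beta,\dots,R_\mu\beta)$ contributes $F|u|$ plus a constant to $f(u)$. All other contributions are convex, so the slope of $f$ jumps by at least $2F$ at zero. Since $f$ is even,
$$f'(0+)\ge F,\qquad f'(0-)\le-F.\tag{3}$$
Convexity gives the first claim. If $x_\mu=0$, applying $R_\mu$ to all strategies preserves the population and the utilities, and it reverses $A$. This gives the second claim. ∎

### 4.2. The payoff $g(A)=\operatorname{sgn}A$

#### 4.2.1. The concept of the state

By Lemma 3, $x$ stays in $\{-1,0,1\}^V$, and the game is the following walk on $B_m$. At vertex $v$, the walk takes $a=-x_v$ if $x_v\neq0$, and a fair sign $a$ otherwise. It then leaves along $(v,a)$ and adds $a$ to $x_v$.

For an integer vector $n$ indexed by the edges, let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be its sums over the edges leaving and entering $v$. We say that $n$ *connects* $s=(\mu,x)$ to $s'=(\mu',x')$ if, for every $v$,
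$$n(v,1)-n(v,-1)=x'_v-x_v,\qquad \mathrm{out}(v)-\mathrm{in}(v)=\mathbf 1_{v=\mu}-\mathbf 1_{v=\mu'}.\tag{4}$$
Its *length* is $L=\sum_e n(e)$. The edge counts of any trajectory from $s$ to $s'$ satisfy (4). Adding an integer constant to $n$ preserves (4).

**Lemma 4.** *A vector connecting $s$ to $s'$ is unique up to an additive constant, and it satisfies $|\mathrm{out}(v)-L/P|\le3m$.*

*Proof.* We have $n(u,a)=\frac12\big(\mathrm{out}(u)+a(x'_u-x_u)\big)$. If $u,u'$ are the two predecessors of $v$, then (4) gives
$$\mathrm{out}(v)=\tfrac12\big(\mathrm{out}(u)+\mathrm{out}(u')\big)+\eta_v,$$
where $|\eta_v|\le3$ and $\eta_v$ depends only on $s,s',v$. Iterate this $m$ times. Every vertex has exactly one walk of length $m$ to $v$. Hence $\mathrm{out}(v)-L/P$ is determined by $s,s',v$ and has absolute value at most $3m$. It follows that $n(e)-L/(2P)$ is determined too. ∎

#### 4.2.2. The Markov process representation

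**Proposition 5.** *Let $s,s'\in V\times\{-1,0,1\}^V$ and $L\ge(3m+2)P$. The probability of going from $s$ to $s'$ in $L$ steps is $2^{-P}w(s')$ if a vector of length $L$ connects $s$ to $s'$. Otherwise it is zero.*

*Proof.* The second statement is clear. Suppose that $n$ is a connecting vector of length $L$, and put $c(v)=\mathrm{out}(v)$. Lemma 4 gives $c(v)\ge2$.

Draw the list of future exits from each vertex $v$ in advance. It begins with $-x_v$ if $x_v\ne0$, and then consists of pairs $(\epsilon,-\epsilon)$ with independent fair signs $\epsilon$. Let $\rho_v$ be entry number $c(v)$. The $\rho_v$ are independent fair signs.

Since $c(v)\equiv x'_v-x_v\pmod2$, the first $c(v)$ entries have the counts $n(v,\pm1)$ exactly when $x'_v=0$ or $\rho_v=x'_v$. This is the first condition in the definition of $w(s')$.

If the walk is in state $s'$ at time $L$, its edge counts equal $n$ by Lemma 4. So the first condition holds. The last exits of a walk lead to its endpoint, so the second condition holds as well.

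Conversely, assume both conditions. Truncate each list after $c(v)$ entries and run the walk until it meets an exhausted list. By (4), this happens at $\mu'$, and the unused entries form a balanced multiset of edges. If $v$ has an unused entry, then its last entry $\rho_v$ is unused. By balance, the head of $(v,\rho_v)$ also has an unused entry. Following these edges would give an unused entry at $\mu'$, which is impossible. So all entries are used, and the state at time $L$ is $s'$.

Exactly $w(s')$ of the $2^P$ equally likely vectors $\rho$ satisfy both conditions. ∎

*Proof of Theorem 1(a).* From $(\mu_0,0)$ the walk can follow an Euler circuit and return to the same state. A trajectory can therefore be lengthened by any multiple of $2P$. Proposition 5 now shows that
$$s\text{ is reachable from }(\mu_0,0)\iff w(s)>0\text{ and some }n\text{ connects }(\mu_0,0)\text{ to }s.\tag{5}$$
In that case $-n$, plus a large constant, connects $s$ back to $(\mu_0,0)$. Since $w(\mu_0,0)>0$, the state $s$ is recurrent.

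For two states in one class, the lengths of connecting vectors form one residue class modulo $2P$, by Lemma 4. Proposition 5 therefore gives the period and the identity $Q^{L+2P}=Q^L$. Averaging over $2P$ consecutive values of $L$ gives $\pi$. ∎

In particular, every nonzero eigenvalue of $Q$ is a $2P$-th root of unity.

*Example 1.* For $m=1$, the condition $w(\mu,x)>0$ means $x_{-\mu}\in\{0,\mu\}$. Then $w=2$ if $x_\mu=0$, and $w=1$ otherwise. We obtain four states of probability $1/8$ and eight of probability $1/16$, as in [9].

#### 4.2.3. The number of states

We first recall how closed trails count ice configurations. Let $X$ be a multigraph with four half-edges at each vertex, some of which may be unattached. At each vertex, independently, choose one of the three pairings of its half-edges uniformly. Let $\ell$ be the number of closed trails formed, and put
$$W(X)=\mathbb E\,2^{\ell}.$$
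The function $W$ is multiplicative over disjoint unions. Cutting an edge into two unattached halves multiplies $W$ by a factor in $[\frac12,1]$.

**Lemma 6.** *We have $I_m=(3/2)^PW(B_m)$. For $D\subseteq V$, at most $(8/3)^{|D|}I_m$ edge sets are balanced at all vertices outside $D$.*

*Proof.* Encode edge sets as orientations, as in Section 3.1. Call a pairing at a vertex compatible if each pair has one incoming and one outgoing half-edge. A balanced vertex has two compatible pairings, and an unbalanced vertex has none.

Pairings at the vertices outside $D$ split the edges into $2|D|$ open trails and some closed trails. Each trail has two compatible orientations. Adding pairings at $D$ destroys no closed trail. If $J$ is the number of sets in question, double counting gives
$$2^{P-|D|}J\le3^{P-|D|}\,4^{|D|}\,W(B_m),$$
with equality when $D$ is empty. ∎

*Proof of the lower bound in Theorem 1(b).* Fix $\mu_0$ and an edge $e_0$ leaving it. By complementation, $I_m/2$ balanced sets contain $e_0$. Let $E$ be one of them.

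Split both $E$ and its complement into connected components of edges. Each component is balanced, and hence strongly connected. Join two components when they share a vertex. This gives a connected bipartite graph. Let $d(e)$ be the distance in this graph from the component of $e_0$ to the component of $e$, and call it the depth of $e$.

The depths at any vertex differ by at most one. So
$$x_v=d(v,-1)-d(v,1)$$
lies in $\{-1,0,1\}$. Since every component is balanced, $n=-d$ connects $(\mu_0,0)$ to $(\mu_0,x)$.

Call an edge *allowed* if it has the smallest depth among the edges leaving its tail. From any vertex, move within its shallowest component until you first meet a shallower component, and repeat. In the component of depth zero, move to $\mu_0$. This route uses only allowed edges.

For $v\ne\mu_0$, let $(v,\rho_v)$ be the first edge of a shortest allowed route to $\mu_0$. At $\mu_0$, take any allowed edge. If $x_v\ne0$, the only allowed edge at $v$ is $(v,x_v)$. Thus $w(\mu_0,x)>0$, and $(\mu_0,x)$ is reachable by (5).

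By Lemma 4 and $d(e_0)=0$, the state determines $d$. It therefore determines $E=\{e:d(e)\text{ is even}\}$. Summing over $\mu_0$ gives $M_m\ge PI_m/2$. ∎

*Proof of the upper bound in Theorem 1(b).* For each reachable state $(\mu,x)$, fix a trajectory to it from some $(\mu_0,0)$ that uses every edge. Let $n$ be its edge counts, and put $d(e)=\max n-n(e)$. Lemma 4 gives $0\le d\le3m+1$. We will encode $d$, which determines $x$.

*Step 1: there are few irregular vertices.* Let $y_v$ be the difference between the counts on the two edges entering $v$. Computing $2\sum_e n(e)^2$ by heads and by tails gives
$$\sum_v(y_v^2-x_v^2)=\sum_v\big(\mathrm{out}(v)^2-\mathrm{in}(v)^2\big).$$
The right side is zero if $\mu=\mu_0$. Otherwise it equals $2\,\mathrm{out}(\mu_0)-2\,\mathrm{out}(\mu)-2$, which is at most $12m-2$.

For $v\notin\{\mu_0,\mu\}$ we have $y_v\equiv x_v\pmod2$. The corresponding term on the left is zero if $|y_v|\le1$, and at least $4$ otherwise. The terms at $\mu_0$ and $\mu$ are at least $-1$. Hence
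$$D=\{\mu_0,\mu\}\cup\{v:|y_v|\ge2\}$$
has at most $3m+2$ elements.

At a vertex outside $D$, the incoming and outgoing counts have the same sum, and each pair differs by at most one. So the two pairs consist of the same values. In particular, $E=\{e:d(e)\text{ is even}\}$ is balanced outside $D$.

*Step 2: every edge ends a path that starts at $\mu_0$ and along which $d$ is nondecreasing.* Let $e$ leave $v\ne\mu_0$, and let $n(e)=k$. By the last use of $e$, the walk has left $v$ at least $2k-1$ times. So some edge $e'$ entering $v$ had already been used $k$ times. Either $n(e')>k$, or $n(e')=k$ and the last use of $e'$ precedes that of $e$. Repeating this step must therefore end at an edge leaving $\mu_0$.

*Step 3: the encoding.* We claim that $d$ is determined by $\mu_0$, $\mu$, $D$, $E$ and the values of $d$ on the edges leaving $D$.

Suppose that $d'$ has the same data, and follow a path from Step 2. On any edge leaving $D$, including the first edge of the path, we have $d'=d$. At a vertex outside $D$, the increment of $d$ is $0$ or $1$. The increment of $d'$ has the same parity and absolute value at most one, so it is no larger. Thus $d'\le d$ on every edge, and symmetry gives $d'=d$.

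By Lemma 6, the number of possible data is at most
$$P^2(P+1)^{3m}(3m+2)^{6m+4}(8/3)^{3m+2}I_m\le e^{Cm^2}I_m.\qquad∎$$

#### 4.2.4. The growth constant

We compare $B_m$ with the butterfly network $Y_k$. This network has $2^k$ wires, labelled by words of length $k$, which pass through $k$ layers. In layer $j$, any two wires whose labels differ only in place $j$ meet at a vertex. The ends of the wires are unattached. Put
$$\omega_k=\frac{\ln W(Y_k)}{k\,2^{k-1}}.$$

**Lemma 7.** *For $1\le k\le m$,*
$$\omega_k-\frac Cm\le\frac{\ln W(B_m)}P\le\omega_k+\frac{2\ln2}k+\frac Cm.\tag{6}$$

*Proof.* We may assume that $m$ is large. We first construct $h:V\to\mathbb Z$ that increases by one along all but $O(P/m)$ edges, using the minimizer construction of [17].

Let $r=\lceil3\log_2m\rceil$, and order the words of length $r$ uniformly at random. Let $-h(v)$ be the position of the leftmost smallest subword of length $r$ in $v$. An edge is a word of length $m+1$. For a uniformly random edge, two given subwords agree with probability $2^{-r}$, even if they overlap. So all its subwords are distinct with probability $1-O(1/m)$.

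When they are distinct, the smallest is first or last with probability $2/(m+2-r)$. In every other case $h$ increases by one along the edge. Some ordering therefore has only $O(P/m)$ exceptional edges.

Let $B_{m,k}$ have vertex set $V\times\mathbb Z_k$, with edges $(u,j)\to(v,j+1)$ for each edge $u\to v$ of $B_m$. Cut all copies of the exceptional edges. Then $j-h(v)$ is constant modulo $k$ along the remaining edges, and we obtain $k$ copies of $B_m$ with its exceptional edges cut. Hence
$$\ln W(B_{m,k})=k\ln W(B_m)+O(kP/m).$$

Alternatively, cut the $2P$ edges between two consecutive layers of $B_{m,k}$. Passing through a layer deletes the first letter of an edge word and appends a new one. The $k$ layers thus replace the first $k$ letters, one at a time, and retain the other $m+1-k$. The cut graph consists of $2^{m+1-k}$ copies of $Y_k$. Therefore
$$0\le\ln W(B_{m,k})-kP\omega_k\le2P\ln2 .$$
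The two estimates give (6). ∎

*Proof of Theorem 1(c).* Let first $m$ and then $k$ tend to infinity in (6). This shows that $P^{-1}\ln W(B_m)$ has a limit $\omega$, and that
$$\omega_k\le\omega\le\omega_k+(2\ln2)/k .$$
Taking $k=m$ in (6) gives $P^{-1}\ln W(B_m)=\omega+O(1/m)$. By Lemma 6 and part (b), the asymptotic formula holds with $\lambda=\frac32e^\omega$.

For the lower bound, note that the edges between consecutive layers of $Y_k$ split into four-cycles. There are $(k-1)2^{k-2}$ of them in total. A four-cycle is a closed trail if each of its vertices pairs its two inputs together and its two outputs together. Any $j$ of these cycles are therefore all closed trails with probability at least $3^{-4j}$. Since $2^\ell$ counts the subsets of closed trails,
$$W(Y_k)\ge(1+3^{-4})^{(k-1)2^{k-2}}.$$
Thus $e^{\omega}\ge\sqrt{82/81}$.

For the upper bound, build $Y_{k+1}$ from two copies of $Y_k$ by joining corresponding outputs at $2^k$ new vertices. Condition on the pairings in both copies. Their open trails define two partial matchings on the new vertices.

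A new closed trail must come from a cycle in the union of these matchings. The cycles are vertex-disjoint and have length at least two, so there are at most $2^{k-1}$ of them. A cycle of length $j$ closes exactly when each of its new vertices pairs its two inputs. This has probability $3^{-j}$, independently for different cycles. Hence
$$W(Y_{k+1})\le W(Y_k)^2\,(1+3^{-2})^{2^{k-1}}.$$
Since $W(Y_1)=1$, we obtain $e^\omega\le\sqrt{10/9}$. ∎

*The case of unequal-size fractions.* Parts (b) and (c) extend to nearly equal fractions. Suppose that every fraction size differs from $F=N2^{-PS}$ by less than $F2^{-PS}$. The slopes of $f$ then differ from their equal-size values by less than $F$, so (3) gives $f'(0-)<0<f'(0+)$.

When $x_\mu=0$, both slopes are possible values of $A$, since all undecided agents may choose the same action. The possible transitions, and hence $M_m$, are therefore unchanged. For fixed $m$ and $S$ and independent uniformly drawn strategies, the condition holds with probability tending to one as $N\to\infty$.

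### 4.3. The payoff $g(A)=A$

#### 4.3.1. A monotone quantity

Put
$$H(x)=\Phi(x)-|x|^2,$$
where $|x|$ is the Euclidean norm. Consider a step from $(\mu,x)$ to $x'=x-Ae_\mu$, and let $y=R_\mu x'$. Then $y$ differs from $x$ only in $y_\mu=A-x_\mu$, so
$$|y|^2-|x|^2=A(A-2x_\mu)=\langle G,y-x\rangle .$$
Using $H(x')=H(y)$ and (2), we obtain
$$H(x')-H(x)=\Phi(y)-\langle G,y\rangle=f(A-x_\mu)-f(x_\mu)-A(A-2x_\mu)\ge0.\tag{7}$$
Thus $H$ never decreases, however ties are broken.

#### 4.3.2. De Bruijn representation

*Proof of Theorem 2(a).* Lemma 3 gives $|x_v(t)|\le\max(N,|x_v(0)|)$. Also $x(t)\in x(0)+\mathbb Z^V$. The chain is therefore finite, and it almost surely enters a closed communicating class $\mathcal C$. By (7), $H$ is constant on $\mathcal C$.

*Every history occurs in $\mathcal C$.* If $v$ occurs, then both minority actions can follow it in $\mathcal C$. Otherwise the demand after $v$ would always be nonzero and of one sign, and $x_v$ would be unbounded. Since $B_m$ is strongly connected, all histories occur.

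*There are no ties in $\mathcal C$.* A tie between distinct strategies $\beta,\beta'$ persists until a history on which they differ occurs. So if there is a tie, we may assume that $\beta_\mu\ne\beta'_\mu$ at the current state.

The fractions $(\beta,\beta',\dots,\beta')$ and $(\beta',\beta,\dots,\beta)$ contain $2F\ge4$ agents, each of whom may take either action. Hence $A$ has at least five possible values. At least three of them lie strictly between the one-sided slopes of $f$ at $x_\mu$. For such a value,
$$f(u)>f(x_\mu)+A(u-x_\mu)\qquad\text{whenever }u\ne x_\mu .$$
Equality in (7) then forces $A=2x_\mu$. This cannot hold for three different values.

*The signs alternate.* The absence of ties implies $x_v\ne0$ for every $v$. So $A\ne0$, and the motion on $\mathcal C$ is deterministic.

Equality in (7) means that every strategy active at $x$ is also best for its owner at $y$. Neither $x$ nor $y$ has ties. Considering the lists $(\beta,\beta',\dots,\beta')$, we see that $x$ and $y$ rank all strategies in the same way. Consequently,
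$$\text{the next ranking is the image of the current one under }R_\mu,\qquad G(t+1)=R_{\mu(t)}G(t).\tag{8}$$
Thus $|G_v|$ is constant, and the sign of $G_v$ changes exactly when $v$ occurs. The two edges leaving each vertex are used alternately.

*The period is $2P$.* This is the standard rotor-walk argument [11]. Extend the periodic motion to all integer times. Let $\tau$ be the smallest gap between two uses of the same edge, attained at steps $t$ and $t+\tau$.

The tail of that edge is left at least three times during steps $t,\dots,t+\tau$. It is therefore entered at least three times during steps $t-1,\dots,t+\tau-1$. One of its two incoming edges is used twice, and by minimality this happens at steps $t-1$ and $t+\tau-1$. By induction, the edge sequence has period $\tau$.

One period contains every edge and repeats none. So it is an Euler circuit, and $\tau=2P$. The two demands after each history cancel, so $x$ also returns after $2P$ steps. ∎

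#### 4.3.3. The number of attractors

*Proof of Theorem 2(b).* By (8), one pair (history, ranking) determines the whole attractor, and every attractor contains every history. So $K_m$ is at most the number of strict rankings. These correspond to regions cut out of $\mathbb R^P$ by $(3^P-1)/2$ hyperplanes, and there are at most $3^{P^2}$ such regions.

For the lower bound, let $z$ maximize $H$. A maximizer exists because $\Phi$ grows linearly. Let $G$ be any sum of active strategies at $z$. By (2),
$$\langle G,y\rangle-|y|^2\le H(y)\le H(z)=\langle G,z\rangle-|z|^2\qquad\text{for all }y,$$
so $G=2z$. In particular, $G$ is unique. No two distinct strategies can tie at $z$, since an agent holding only those two could switch and change $G$. It follows that the numbers $|z_v|$ are positive and pairwise distinct.

Every signed permutation $x$ of $z$ also maximizes $H$. At such a point $A=2x_\mu$, so a step simply reverses the sign of $x_\mu$.

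Choose any of the $P!$ assignments of the magnitudes $|z_v|$ to the histories, and any Euler circuit. Choose the sign of each $x_v$ opposite to the circuit's first exit from $v$. The game then follows this circuit forever. An attractor determines both its circuit and the magnitudes $|G_v|$, so we obtain $P!\,2^{P-m-1}$ distinct attractors.

Now let $S=2$ and $x(0)=0$. Fix an ordering $v_1,\dots,v_P$ of the histories and an Euler circuit. Say that the game is in stage $j$ if
$$|x_{v_i}|=N2^{-i-1}\quad(i\le j),\qquad x_{v_i}=0\quad(i>j).$$
In this stage, two strategies are compared at the first of $v_1,\dots,v_j$ on which they differ. There are two cases for the current history.

- *The history is $v_i$ with $i\le j$.* The $N2^{-i}$ agents whose strategies first differ at $v_i$ play $\operatorname{sgn}x_{v_i}$. The remaining actions cancel, by applying $R_{v_i}$ to both strategies. So $A=2x_{v_i}$, and the step reverses $x_{v_i}$.
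- *The history is $v_i$ with $i>j$.* Exactly $q=N2^{-j-1}$ agents have tied strategies that differ at $v_i$. The remaining actions again cancel. Since $N=F4^P$ and $j<P$, the number $q$ is divisible by four. So each of $A=0$ and $A=\pm q/2$ has positive probability.

We can now follow the chosen circuit repeatedly. In round $j+1$, at the first visit to $v_{j+1}$, take $A=\pm q/2$ with the sign that the circuit requires. This starts stage $j+1$. At all other visits to a vertex with $x_v=0$, take $A=0$ and the required coin outcome. At vertices with $x_v\neq0$, the exits alternate, as they do in the circuit.

After $P$ rounds, the game is on the attractor with this circuit and with
$$|G_{v_i}|=N2^{-i},\qquad i=1,\dots,P.\tag{9}$$
This finite sequence of events has positive probability. Different orderings or circuits give different attractors. ∎

The count in [9] attaches two attractors to each circuit, each with its largest demand at a constant history. The construction above shows that the magnitudes can be assigned to the histories in any order.

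#### 4.3.4. The variance

*Proof of Theorem 2(c).* On an attractor, $\sigma^2=|G|^2/P$. Let $r(\beta)\in\{1,\dots,2^P\}$ be the rank of $\beta$, counted from the worst strategy. For $S=2$, exactly $N4^{-P}(2r(\beta)-1)$ agents use $\beta$. With $\beta$ uniformly distributed, this gives
$$G_v=N\,\mathbb E[\varphi(\beta)\beta_v],\qquad \varphi(\beta)=2^{-P}\big(2r(\beta)-1-2^P\big).\tag{10}$$
The functions $\beta\mapsto\beta_v$ are orthonormal. Bessel's inequality yields
$$|G|^2\le N^2\,\mathbb E\varphi^2=\tfrac13N^2(1-4^{-P}),$$
and the attractors (9) give equality.

For the lower bound we use Szarek's inequality [18]: for independent fair signs $\epsilon_i$ and real $a_i$, we have $\mathbb E|\sum a_i\epsilon_i|\ge(\frac12\sum a_i^2)^{1/2}$. With $\beta,\beta'$ independent and uniform,
$$|G|\,|x|\ge\Phi(x)=\tfrac N2\,\mathbb E\,|\langle\beta-\beta',x\rangle|\ge\tfrac N2|x| .$$
Since $x\ne0$ on an attractor, $|G|\ge N/2$. ∎

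The leading term $N^2/(3P)$ of the upper bound agrees with the crowd-anticrowd estimate [3].

*Example 2.* Let $m=S=2$ and $x=\frac N{128}(5,11,19,29)$. The sixteen subset sums of these coordinates are distinct. The ranks of the strategies with $\beta_v=1$ sum to $73$, $79$, $87$ and $97$ for the four coordinates. Formula (10) gives $G=2x$, and by symmetry the same identity holds after any sign changes. The resulting attractors have largest demand $29N/64$. An attractor therefore need not contain the peak $N/2$ described in [9].

## 5. Conclusions

In the reference system with the steplike payoff and zero initial utilities, the number of states equals the number of ice configurations on the de Bruijn graph, up to a factor $e^{O(m^2)}$. This answers the question of [9] on the exponential scale. The stationary law and the period $2^{m+1}$ are exact for every $m$.

For the linear payoff, with at least two agents per fraction and utilities of the form (1), a monotone quantity forces convergence to an Euler circuit. The number of attractors grows at least factorially in $2^m$.

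Some questions remain open. We have no closed form for $\lambda$. The bounds on $K_m$ do not match, and we have not determined how likely the individual attractors are. Identity (7) relies on the symmetry of equal fractions, so Theorem 2 makes no claim about randomly drawn populations.
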